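# Positivity Proofs for Linear Recurrences with Parameters and Merging Dominant Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Many inequalities for special functions state that the solution of a linear recurrence is positive for every index and every value of some real parameters.

For a single recurrence with several simple dominant eigenvalues, Ibrahim gave conditions under which positivity follows by induction along a sequence of cones. The index at which this induction starts can blow up when a parameter varies and the eigenvalues approach each other.

We construct cones with one starting index for a whole compact semialgebraic set of parameters, for recurrences of Poincaré type of any order with nonzero dominant eigenvalues. If these eigenvalues stay simple, a uniform contraction condition suffices. This removes the gap hypothesis from Ibrahim's theorem.

Our main result allows the dominant eigenvalues to be multiple and to merge. It assumes that the eigenvalues of nearly maximal modulus converge at a uniform rate $O(1/n)$, that one of the associated exponents dominates, and that the solution is ultimately positive with the corresponding growth, uniformly in the parameters. Under these assumptions, positivity for all indices and all parameters is decidable. They hold for Turán's inequality on the whole interval $[-1,1]$.

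## 1 Introduction

A *P-finite family* of order $d$, with parameter $x\in X\subset\mathbb R^p$, is a solution of
$$p_d(n,x)u_{n+d}(x)=p_{d-1}(n,x)u_{n+d-1}(x)+\dots+p_0(n,x)u_n(x),\qquad n\in\mathbb N,\tag{1}$$
where the $p_i$ are polynomials in $n$. We call it *positive* if $u_n(x)\ge0$ for all $n\in\mathbb N$ and all $x\in X$. When $X$ is a point, deciding this is the usual Positivity Problem.

A typical instance is Turán's inequality for the Legendre polynomials,
$$P_n(x)^2-P_{n-1}(x)P_{n+1}(x)\ge0,\qquad x=\cos\theta\in[-1,1].$$
Its left-hand side satisfies a recurrence with eigenvalues $1,e^{2i\theta},e^{-2i\theta}$. All three are dominant. Two of them merge at $x=0$, and all three merge at $x=\pm1$.

**Decidability:** For constant coefficients and no parameter, positivity is decidable up to order 5 [16]. Two recent preprints treat simple recurrences of any order [19, 20]. For polynomial coefficients, the known results usually need a genericity assumption on the initial values. Under such an assumption, recurrences with a unique simple dominant eigenvalue were treated by Kauers and Pillwein in small order [10] and by Ibrahim and Salvy in any order [9]; see also Li [12]. Hagihara handles a class of third-order recurrences with a multiple dominant eigenvalue [7]. Explicit error bounds for asymptotic expansions give another approach [4]. Each of these results concerns one recurrence at a time.

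**Previous works:** The procedure of Gerhold and Kauers [5] accepts parameters and proves Turán's inequality [6], but it is not guaranteed to terminate.

Our starting point is the work of Ibrahim [8]. Let $\lambda_{j,n}$ be the eigenvalues of the companion matrix $A(n)$. Theorem 3 of [8] produces positive cones with $A(n)K_n\subset K_{n+1}$ for large $n$, under three conditions:

- $\lambda_{1,n}\ge|\lambda_{j,n}|$ for all $j$;
- the eigenvalues have distinct limits, the dominant ones being simple;
- the increments $\lambda_{j,n+1}-\lambda_{j,n}$ are negligible compared with the gap $\lambda_{1,n}-\max_{j\ne1}|\lambda_{j,n}|$.

Positivity is then decidable for solutions whose direction tends to the positive eigenvector [8, Prop. 4]. For Turán's inequality, the starting index is observed to diverge as $x\to\pm1$ [8, Remark 3], and the extension to real parameters is left as a goal.

**Contribution:** We carry out this extension for compact semialgebraic $X$ and recurrences of Poincaré type.

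- Theorem 1 treats simple dominant eigenvalues under a uniform contraction condition. It needs no gap condition, and it gives one starting index for all $x$.
- Theorem 2, the main result, allows multiple and merging dominant eigenvalues. It assumes two decidable conditions (H1), (H2) on the eigenvalues and a growth condition (H3) on the solution. It gives quadratic cones, rational in $n$, with one starting index, and hence decidability.
- Under (H1) and (H2), if one solution satisfies (H3), our algorithm terminates for all initial values outside the boundary of a convex cone (Corollary 1).
- Under (H1) alone, it terminates on every family whose positivity survives small perturbations (Proposition 4).

The difficulty lies in the region where $n|\lambda_i-\lambda_j|$ is of order 1. There the solutions follow transcendental functions, as at the transition points studied in [18], and the eigenvectors of $A(n)$ no longer describe them. We build the cones from a Lyapunov equation instead, and show that this equation has approximate solutions that are rational in $n$. The link between domination, invariant cones and quadratic forms is classical in dynamics [3, 11]. What is new here is a construction that is algebraic and uniform across the mergers.

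Section 2 gives the setting and the algorithm. Section 3 introduces coordinates adapted to clusters of eigenvalues. Section 4 contains the approximation lemmas and Section 5 the construction of the cones. The theorems are proved in Section 6 and illustrated in Section 7.

## 2 Cones Associated to Families of Recurrences

### 2.1 Vector form

Throughout, $X$ is compact and semialgebraic. The initial values, and the coefficients of the $p_i$ as polynomials in $n$, are continuous semialgebraic functions on $X$. Inputs of the algorithm are defined over the real algebraic numbers.

We assume that $p_d$ has no zero on $\mathbb N\times X$. We also assume that (1) is of *Poincaré type*: $p_d$ has maximal degree in $n$, and its leading coefficient has no zero on $X$.

With $U_n=(u_n,\dots,u_{n+d-1})^{\mathsf T}$, the recurrence becomes $U_{n+1}=A(n)U_n$. The companion matrix $A(n)$ has characteristic polynomial
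$$P(n,z)=\sum_{i=0}^da_i(n)z^i=\prod_{j=1}^d(z-\lambda_{j,n}),$$
and (1) reads $\sum_ia_i(n)u_{n+i}=0$. Let $\chi(z)=\prod_j(z-\lambda_j)$ be the limit of $P(n,z)$. The $\lambda_j$ of maximal modulus are the *dominant eigenvalues*. We assume that they are nonzero for every $x$. After dividing $u_n$ by the $n$th power of their modulus, we may assume that **they have modulus 1**.

The parameter $x$ is usually omitted. The positive constants $c,C$, the symbols $O$ and $\asymp$, and the words "for large $n$" are uniform in $x$. The variable $n$ is real in statements about $A(n)$ and an integer in statements about solutions. For a symmetric matrix $H$ we write $H(V)=V^{\mathsf T}HV$.

### 2.2 Uniform sequences of cones

A convex cone is *proper* if it is closed, pointed and has nonempty interior.

**Definition 1.** A *uniform sequence of cones* consists of an integer $N$ and a symmetric matrix $H_n$, rational in $n$ with coefficients semialgebraic in $x$, with the following property. For all real $n\ge N$ and all $x\in X$, the set
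$$K_n=\{U\in\mathbb R^d: H_n(U)\ge0\text{ and the first coordinate of }U\text{ is}\ge0\}$$
is a proper cone, and $A(n)K_n\subset K_{n+1}$. The sequence *captures* $u$ if there is an integer $k\ge N$ such that $U_k\in K_k$ for all $x\in X$.

These cones lie in $\mathbb R_{\ge0}^d$, because each coordinate of $U$ becomes the first one after at most $d-1$ steps.

**Algorithm 1.** Fix an enumeration of the pairs $(N,H)$ defined over the real algebraic numbers. For $k=0,1,2,\dots$:

1. If $u_k(x)<0$ for some $x\in X$, return *Not positive*.
2. If one of the first $k$ pairs has $N\le k$, is a uniform sequence of cones, and satisfies $U_k\in K_k$ for all $x$, return *Positive*.

**Proposition 1.** *Algorithm 1 is correct. It terminates if $u$ is not positive, or if a uniform sequence of cones captures $u$.*

*Proof.* Each test is a first-order statement over the reals, so it is decidable [17]. Correctness follows by induction on $n$. The property of capturing $u$ at a given index is first-order in the finitely many real constants that define $H$. These constants can therefore be taken algebraic, and the enumeration reaches them. ∎

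## 3 Eigenvalue Clusters

Simplicity of the dominant eigenvalues is replaced by the following weaker condition.

**(H1)** There are $\kappa\in(0,1)$ and $C$ such that, for large $n$, the eigenvalues can be numbered so that $|\lambda_{j,n}-\lambda_j|\le C/n$ whenever $|\lambda_j|\ge1-\kappa$.

### 3.1 Exponents

Fix such a numbering, and let $R$ be large.

**Definition 2.** The pair $(n,x)$ is *$R$-separated* if $n\ge R$ and none of the numbers $n|\lambda_i-\lambda_j|$ and $n(1-|\lambda_j|)$ lies in $(1/R,R)$.

At such a pair, $\lambda_j$ is *active* if $n(1-|\lambda_j|)\le1/R$. The equivalence relation $n|\lambda_i-\lambda_j|\le1/R$ splits the active eigenvalues into *clusters*. For a cluster $J$, write
$$\prod_{j\in J}\bigl(\xi-n(\lambda_{j,n}/\lambda_j-1)\bigr)=\sum_kc_k\xi^k.$$
The *exponents* of $J$ are the $|J|$ roots $s$ of $\sum_kc_k\,s(s-1)\cdots(s-k+1)$.

For fixed $x$, the $n\ge R$ that are not $R$-separated lie in at most $d^2+d$ intervals of the form $(y/R,yR)$. These are the transition regions.

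### 3.2 Adapted coordinates

Let $\mathcal S$ be the algebra of functions $f(n,x)$, rational in $n$ with coefficients semialgebraic in $x$, such that every $(n\partial_n)^if$, $i\ge0$, is bounded for large $n$. Real constants are allowed, and the notation extends to vectors and matrices. If $f\in\mathcal S$, then $f(tn)$ for fixed $t>0$, $f(n+1)$ and $n(f(n+1)-f(n))$ are in $\mathcal S$.

**Proposition 2.** *Assume (H1). For large $n$ there is an invertible linear change of coordinates $(v_n,\dots,v_{n+d-1})\mapsto\hat v_n\in\mathbb R^d$, rational in $n$ and semialgebraic in $x$, such that every solution $v$ satisfies*
$$\hat v_{n+1}=M_n\hat v_n,\qquad M_n=\Lambda+B_n/n,\qquad v_n=\ell(\hat v_n),\tag{2}$$
$$\|\hat v_n\|\le C\max_{n/2\le k<n}|v_k|.\tag{3}$$
*Here $B\in\mathcal S$. The matrix $\Lambda$ and the linear form $\ell$ do not depend on $n$, the form $\ell$ is bounded, and $\Lambda$ has Euclidean operator norm and spectral radius 1.*

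*Proof.* Split $X$ into finitely many semialgebraic pieces. On each piece, we require that some circle $\mathcal C$ centred at 0, with radius in $(1-\kappa,1)$, stays at distance at least $c$ from the eigenvalues. This is possible because one of any $d+1$ disjoint annuli contains no eigenvalue. Let $\lambda_1,\dots,\lambda_g$ be the eigenvalues outside $\mathcal C$, and put
$$\chi_0(z)=\prod_{j>g}(z-\lambda_j),\qquad\omega_n(z)=\prod_{j\le g}\bigl(|z-\lambda_j|+1/|n|\bigr).$$

*1. Bounds on $P$.* By (H1), $|P(n,z)|\le C\omega_n(z)$ for $|z|\le3$ and large real $n$. After multiplication by $p_d(n)/n^{\deg p_d}$, the function $P$ is a polynomial of bounded degree in $1/n$. The maximum of such a polynomial on the disc of radius $r$ is at most $C$ times its maximum on $[0,r]$. So the bound extends to large complex $n$. Cauchy's estimates then give
$$\partial_n^i\partial_z^jP=O(|n|^{j-i}\omega_n(z)),\qquad|z|\le2.$$

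For a function $\psi$ of $n$, and with $\nabla f(n)=f(n-1)-f(n)$, define
$$P^\psi(n,z)=\sum_i(\psi a_i)(n-i)\,z^i=\sum_{j=0}^d\frac{z^j}{j!}\nabla^j\bigl[\psi\,\partial_z^jP\bigr](n,z).\tag{4}$$
The second equality is the binomial formula for $(1+\nabla)^i$. In particular, $P^1(n,z)=O(\omega_n(z))$.

*2. The state polynomial.* As in the observer form of linear control theory, put
$$W_n^\psi(z)=\sum_{0\le k<i\le d}(\psi a_i)(n+k-i)\,v_{n+k}\,z^{i-1-k}.$$
Telescoping and the recurrence give
$$W^\psi_{n+1}(z)=zW_n^\psi(z)-v_nP^\psi(n,z).\tag{5}$$
Write $W_n=W_n^1$. Its coefficients depend on $(v_n,\dots,v_{n+d-1})$ through a unipotent triangular matrix, and its coefficient of $z^{d-1}$ is $v_n$.

*3. Nodes.* List the real eigenvalues and the conjugate pairs outside $\mathcal C$ by nonincreasing real part. Refine the pieces so that the pattern of this list is constant. Set $\mu_j(n)=\lambda_j+\nu_j/n$. For the $k$th item, take $\nu_j=-k$ if it is real, and $\nu_j=-k\pm i$ if it is a pair, with the sign of $\operatorname{Im}\lambda_j$.

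For real $n$, two nodes are at least $1/n$ apart, and $\mu_j-\lambda_j=O(1/n)$. Hence
$$|\mu_i-\mu_j|\asymp|\lambda_i-\lambda_j|+1/|n|\qquad(i\neq j),$$
and this persists for complex $n$ in a small sector around the positive axis. With $q_n=\chi_0\prod_{j\le g}(z-\mu_j)$, we get $|q_n'(\mu_j)|\asymp|n|\,\omega_n(\mu_j)$.

*4. Coordinates.* For a polynomial $W$ of degree less than $d$, write
$$\frac W{q_n}=\sum_{j\le g}\frac{y_j}{z-\mu_j}+\frac G{\chi_0},\qquad\hat W=(y_1,\dots,y_g,G).$$
Let $\Gamma G=zG\bmod\chi_0$. The norm defined by $\|G\|^2=\sum_{k\ge0}|\Gamma^kG|^2$ is uniformly equivalent to the coefficient norm $|G|$. It is semialgebraic, since its matrix solves a linear equation, and $\|\Gamma\|\le1-c$ in this norm.

Put $\|\hat W\|^2=\sum|y_j|^2+\|G\|^2$. A semialgebraic orthonormal basis identifies the vectors $\hat W$, for real $W$, with $\mathbb R^d$. Residues and Cauchy's formula on $\mathcal C$ give
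$$\|\hat W\|\le C\max_j\frac{|W(\mu_j)|}{|n|\,\omega_n(\mu_j)}+C\max_{\mathcal C}|W|.\tag{6}$$
Define $\hat v_n=\hat W_n$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_g)\oplus\Gamma$. Let $\ell$ be $\sum y_j$ plus the coefficient of $z^{d-g-1}$ in $G$.

*5. Proof of (2).* By (5), $W_{n+1}=(zW_n-v_nq_n)-v_n(P^1-q_n)$. In the coordinates at time $n$, the first term is $(\mu_1y_1,\dots,\mu_gy_g,\Gamma G)$. By (6), the coordinates of $P^1-q_n$ are $O(1/n)$.

It remains to pass to the coordinates at time $n+1$. The nodes move by $O(n^{-2})$ and are at least $c/|n|$ apart. So the new coordinate $y_j$ of the polynomial $q_n/(z-\mu_i(n))$ is $\delta_{ij}+O(1/n)$, and that of $Gq_n/\chi_0$ is $O(\|G\|/n^2)$. On $\mathcal C$ we have $q_n/q_{n+1}=1+O(n^{-2})$. The change of coordinates is therefore $I+O(1/n)$.

Thus $B_n$ is bounded in the sector, and Cauchy's estimates give $B\in\mathcal S$.

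*6. Proof of (3).* Take $\psi(k)=\psi_0(k/n)$, where $\psi_0$ is smooth, vanishes below $1/2$ and equals 1 above $3/4$. By (5),
$$W_n(z)=W_n^\psi(z)=-\sum_{n/2\le k<n}z^{n-1-k}v_kP^\psi(k,z).$$
By (4), $P^\psi(k,z)=O(\omega_n(z))$. The powers of $z$ in this sum are bounded at $z=\mu_j$ and summable on $\mathcal C$. Now apply (6). ∎

We write $\Phi(m,n)=M_{m-1}\cdots M_n$. By (2), $\|\Phi(m,n)\|\le(m/n)^C$. Also, $\|\Phi(m,n)-\Lambda^{m-n}\|\le C(m-n)/n$ for $m\le2n$.

## 4 Approximation by Rational Functions

Put $\|f\|_*=\limsup_{n\to\infty}\sup_x\|f_n(x)\|$, where $n$ runs over the integers. Let $\mathcal A$ be the set of functions at distance 0 from $\mathcal S$ for this seminorm. It is a closed algebra. By the Weierstrass theorem, it contains $1/f$ whenever $f\in\mathcal A$ and $f\ge c$.

In this section, $D(x)$ is a semialgebraic operator on a Euclidean space with $\|D\|\le1$, and
$$(\mathcal TZ)_n=(n+1)Z_{n+1}-nDZ_n.$$
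Let $\rho_n=1-1/n$. For $k\ge1$, the operator $G_k=n^{-1}(I-\rho_n^kD)^{-1}$ has norm at most 1, and
$$n\partial_nG_k=-G_k+k\rho_n^{k-1}DG_k^2,\qquad n(I-D)G_k=I-n(1-\rho_n^k)DG_k.$$
Hence $G_k$ and $n(I-D)G_k$ belong to $\mathcal S$.

**Lemma 1.** *For $F\in\mathcal A$ and $\eta>0$, there is $Z\in\mathcal S$ with $\mathcal TZ\in\mathcal S$ and $\|\mathcal TZ-F\|_*\le\eta$.*

*Proof.* We may assume $F\in\mathcal S$. Given $f_1,\dots,f_K\in\mathcal S$, put
$$Z=\sum_{k=1}^KG_kf_k,\qquad h(n,y)=\sum_{k=1}^Kf_k(n)e^{-ky}.$$
Then $Z$ and $\mathcal TZ$ are in $\mathcal S$. Expanding $G_k$ in powers of $D$ gives
$$(\mathcal TZ)_n=h(n+1,0)+\sum_{j\ge0}D^{j+1}\sum_k\bigl[f_k(n+1)\rho_{n+1}^{k(j+1)}-f_k(n)\rho_n^{kj}\bigr].$$
Let $\mathcal L=n\partial_n+(1-y)\partial_y$. By Taylor's formula, the inner sum is $n^{-1}\mathcal Lh(n,y)+O(n^{-2}e^{-y/2})$ with $y=j/n$. Passing from Riemann sums to integrals, we obtain
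$$\|\mathcal TZ-F\|_*\le\|h(\cdot,0)-F\|_*+\Bigl\|\int_0^\infty\|\mathcal Lh\|\,dy\Bigr\|_*.$$

Take a smooth nonincreasing $\psi$, equal to 1 on $[0,1-2\varepsilon]$ and to 0 beyond $1-\varepsilon$. Put $h_0(n,y)=\psi(y)F(n(1-y))$. Then $h_0(n,0)=F(n)$ and $\mathcal Lh_0=(1-y)\psi'(y)F(n(1-y))$. So $\int\|\mathcal Lh_0\|\,dy\le C\varepsilon$.

We now approximate $h_0$ by a function of the form $h$. Let $\phi(n,\xi)=h_0(n,-\log\xi)/\xi$, which vanishes near $\xi=0$. Both $\phi$ and $n\partial_n\phi$ are uniformly bounded in $C^2[0,1]$. The Bernstein polynomials $\mathcal B_K\phi$ converge to $\phi$ in $C^1$, uniformly on bounded sets of $C^2$ [13].

Take $h=\xi\,\mathcal B_{K-1}\phi$, with $\xi=e^{-y}$. Its coefficients are linear combinations of functions $F(tn)$, so they lie in $\mathcal S$. Moreover, $h(n,0)=F(n)$ and $\|\mathcal L(h-h_0)\|\le\varepsilon_K(1+y)e^{-y}$ with $\varepsilon_K\to0$. Choose $\varepsilon$ small, then $K$ large. ∎

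**Lemma 2.** *Let $L_n=D+E_n/n$ with $E\in\mathcal A$. Assume that $\|L_{m-1}\cdots L_n\|\le C(n/m)^\alpha$ for some $\alpha>0$ and all large $n\le m$. Let $Z$ be a bounded solution of*
$$Z_{n+1}=L_nZ_n+F_n/n,\qquad F\in\mathcal A.$$
*Then $Z\in\mathcal A$. Moreover, there is $\tilde Z\in\mathcal S$ with $\mathcal T\tilde Z\in\mathcal S$ for which $\|Z-\tilde Z\|_*$ and $\|\mathcal TZ-\mathcal T\tilde Z\|_*$ are arbitrarily small.*

*Proof.* Summing the definition of $\mathcal T$ shows that $\|Z\|_*\le\|\mathcal TZ\|_*$ for every bounded $Z$. By Lemma 1, both conclusions therefore hold as soon as $\mathcal TZ\in\mathcal A$. The equation shows that $Z\in\mathcal A$ implies $\mathcal TZ\in\mathcal A$. So it suffices to prove that $Z\in\mathcal A$.

Call $L$ *good* if this holds for all $F\in\mathcal A$ and all bounded solutions. The operator $\frac n{n+1}D$ is good, since in that case $\mathcal TZ=\frac{n+1}nF$.

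For any bounded $F$, bounded solutions satisfy $\|Z\|_*\le C'\|F\|_*$, where $C'$ depends only on $C$ and $\alpha$. So if $L$ is good, then $\operatorname{dist}(Z,\mathcal A)\le C'\operatorname{dist}(F,\mathcal A)$.

Now let $L'=D+E'/n$, with $E'\in\mathcal A$ and $\|E'-E\|_*\le1/(2C')$. A solution for $L'$ with forcing $F\in\mathcal A$ is a solution for $L$ with forcing $F+(E'-E)Z$. Hence $\operatorname{dist}(Z,\mathcal A)\le\frac12\operatorname{dist}(Z,\mathcal A)$, and $L'$ is good.

Goodness thus propagates along any continuous path on which $C$ and $\alpha$ are uniform. Put $k=\|E\|_*+2$. The following three paths have this property and join $\frac n{n+1}D$ to $L$:

- $(\frac n{n+1})^tD$, for $t$ from 1 to $k$;
- $(\frac n{n+1})^k(D+tE/n)$, for $t$ from 0 to 1;
- $(\frac n{n+1})^tL$, for $t$ from $k$ to 0. ∎

## 5 Sequence of Cones

Assume (H1) and fix a solution $u$. Put $r_n=\|\hat u_n\|$, $e_n=\hat u_n/r_n$, $\Pi_n=e_ne_n^{\mathsf T}$ and $\Pi_n^\perp=I-\Pi_n$.

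**Definition 3.** The solution $u$ is *dominating* if there are $N$ and $c,C,\sigma>0$ such that, for $N\le n\le m$:

- **(D1)** $u_n\ge cr_n>0$;
- **(D2)** $r_m\ge cr_n$ if $m\le2n$;
- **(D3)** $\|\Pi_m^\perp\Phi(m,n)\|\le C(n/m)^\sigma r_m/r_n$.

These conditions imply
$$\|\Phi(m,n)\|\le Cr_m/r_n.\tag{7}$$
Indeed, let $\|\hat v_n\|=r_n$ and write $\hat v_k=f_k\hat u_k+\Pi_k^\perp\hat v_k$. By (D2) and (D3), $|f_{k'}-f_k|\le C(n/k)^\sigma$ for $k\le k'\le2k$. Summing over dyadic $k$ bounds $f_m$.

**Proposition 3.** *Under (H1), every dominating solution is captured by a uniform sequence of cones.*

*Proof.* We apply Section 4 to symmetric matrices with the Frobenius norm. Unless stated otherwise, $DZ=\Lambda Z\Lambda^{\mathsf T}$.

*1. The direction $\Pi$ belongs to $\mathcal A$.* For a function $\psi$ on $[0,1]$, put
$$Z_n^\psi=\sum_{m=N}^n\frac{\psi(m/n)}m\,\Phi(n,m)\Phi(n,m)^{\mathsf T}.$$
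For $\psi(t)=t^k$, this sequence solves $Z_{n+1}=(\frac n{n+1})^kM_nZ_nM_n^{\mathsf T}+\frac I{n+1}$. By Lemma 2, it lies in $\mathcal A$ for all integers $k\ge k_0$. Approximating $\psi(t)/t^{k_0}$ by polynomials, we get $Z^\psi\in\mathcal A$ for every continuous $\psi$ that vanishes near 0.

Take a nonzero $\psi\ge0$ supported in $[1/(2T),1/T]$. We have $\|\Phi(n,m)\|\ge r_n/r_m$. So (D2) bounds $\operatorname{tr}Z^\psi$ away from 0 for large $n$, and (D3) gives
$$\operatorname{tr}(\Pi^\perp Z^\psi)\le CT^{-2\sigma}\operatorname{tr}Z^\psi.$$
As $Z^\psi$ is positive semidefinite, $Z^\psi/\operatorname{tr}Z^\psi$ is within $CT^{-\sigma}$ of $\Pi$. Letting $T\to\infty$ gives $\Pi\in\mathcal A$.

*2. The growth rate.* Put
$$Y_n=\frac1n\sum_{k\ge0}\rho_n^k(\Lambda^k)^{\mathsf T}\Lambda^k,\qquad Y_n'=n(M_n^{\mathsf T}Y_{n+1}M_n-Y_n).$$
Here $Y=G_1I$ for the operator $Z\mapsto\Lambda^{\mathsf T}Z\Lambda$. So $Y,Y'\in\mathcal S$ and $0\le Y\le I$.

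By (D2), $\|\Lambda^ke_n\|\ge c-Ck/n$ for $k\le n$. Hence $Y_n(e_n)\ge c$. It follows that
$$b_n=\frac{\operatorname{tr}(Y'_n\Pi_n)}{\operatorname{tr}(Y_n\Pi_n)}$$
belongs to $\mathcal A$. By construction, $Y_{n+1}(\hat u_{n+1})=(1+b_n/n)Y_n(\hat u_n)$ and $Y_n(\hat u_n)\asymp r_n^2$.

*3. A Lyapunov equation.* Let $\alpha\in(0,1)$. From now on, $c$ and $C$ do not depend on $\alpha$, but the meaning of "large $n$" may. Enlarge $N$ so that $|b_n|+1\le n/2$, and define
$$\Sigma_{n+1}=\theta_nM_n\Sigma_nM_n^{\mathsf T}+\frac In,\qquad\Sigma_N=0,\qquad\theta_n=\Bigl(1+\frac{b_n+\alpha}n\Bigr)^{-1}.$$
Then
$$\Sigma_n=\sum_{m=N+1}^n\frac{\theta_m\cdots\theta_{n-1}}{m-1}\Phi(n,m)\Phi(n,m)^{\mathsf T},\qquad\theta_m\cdots\theta_{n-1}\asymp\Bigl(\frac mn\Bigr)^\alpha\frac{r_m^2}{r_n^2}.$$
By (D3) and (7), $\|\Pi_n^\perp\Sigma_n\|\le C$. Since $\|\Phi(n,m)^{\mathsf T}e_n\|\ge r_n/r_m$, we also have $\Sigma_n(e_n)\ge c/\alpha$ for large $n$.

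By (7), Lemma 2 applies to $\Sigma$. Approximate $\Sigma$ by $\tilde\Sigma\in\mathcal S$ as in that lemma, and $b$ by $\tilde b\in\mathcal S$ to within $\alpha$. Define $\tilde\theta$ from $\tilde b$. The residual $n(\tilde\Sigma_{n+1}-\tilde\theta_nM_n\tilde\Sigma_nM_n^{\mathsf T})$ lies in $\mathcal S$. For good enough approximations, it is within $1/4$ of $I$ for large $n$.

Since $n(I-\tilde\theta_nM_nM_n^{\mathsf T})\ge-CI$, we can add a small multiple of the identity. Put $\Xi=\tilde\Sigma+\varepsilon I$, with $\varepsilon>0$ small and independent of $\alpha$. For large $n$,
$$\Xi_{n+1}\ge\tilde\theta_nM_n\Xi_nM_n^{\mathsf T}+\frac I{2n},\qquad\Xi_n\ge\frac\varepsilon2I,\qquad\|\Pi_n^\perp\Xi_n\|\le C,\qquad\Xi_n(e_n)\ge\frac c\alpha.\tag{8}$$

Functions in $\mathcal S$ vary by $O(1/n)$ between consecutive integers. So (8) also holds for large real $n$, with $e_n=e_{\lfloor n\rfloor}$. The same is true of the estimates $Y_n(e_n)\ge c$ and $|Y_n'(e_n)/Y_n(e_n)-\tilde b_n|\le2\alpha$.

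*4. The inverse form.* Let $Q_n=\Xi_n^{-1}$. The Cauchy–Schwarz inequality $\langle W,V\rangle^2\le\Xi_n(W)Q_n(V)$, with $W=\Pi_n^\perp V$, gives
$$Q_n(V)\ge c\|\Pi_n^\perp V\|^2.$$
Applying $Q_n$ to $\Xi_ne_n=\Xi_n(e_n)e_n+\Pi_n^\perp\Xi_ne_n$ gives $\|Q_ne_n\|\le C\alpha$. So $Q_n$ has one eigenvalue at most $C\alpha$, and the others are at least $c$. Therefore
$$\|Q_nV\|^2\ge c\bigl(Q_n(V)-C\alpha\|V\|^2\bigr).\tag{9}$$
Finally, $(\Xi_{n+1}-\frac I{2n})^{-1}\ge Q_{n+1}+\frac1{2n}Q_{n+1}^2$. With $V'=M_nV$, the first inequality of (8) yields
$$Q_{n+1}(V')+\frac{\|Q_{n+1}V'\|^2}{2n}\le\Bigl(1+\frac{\tilde b_n+\alpha}n\Bigr)Q_n(V).\tag{10}$$

*5. The cones.* Choose $\tau>0$ small, and then $\alpha$ small compared with $\tau$. Put
$$H_n=\tau Y_n-Q_n,\qquad K_n=\{V:H_n(V)\ge0,\ \ell(V)\ge0\}.$$
The form $H_n$ is positive at $e_n$ and negative definite on $e_n^\perp$. A unit vector with $H_n(V)\ge0$ is within $C\sqrt\tau$ of $\pm e_n$, so $\ell(V)\ne0$ by (D1). Thus $K_n$ is one half of a Lorentz cone. It is proper and contains $e_n$.

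Let $V\in K_n$ be a unit vector. By its proximity to $e_n$,
$$Y_n(V)\ge c,\qquad Y_{n+1}(V')\ge\Bigl(1+\frac{\tilde b_n-C\sqrt\tau}n\Bigr)Y_n(V).$$
Suppose that $H_{n+1}(V')\le0$. Then $Q_{n+1}(V')\ge c\tau$. By (9), $\|Q_{n+1}V'\|^2\ge2c_1Q_{n+1}(V')$, where $c_1>0$ does not depend on $\tau$ or $\alpha$. Now (10) gives
$$\Bigl(1+\frac{c_1}n\Bigr)\Bigl(1+\frac{\tilde b_n-C\sqrt\tau}n\Bigr)\le1+\frac{\tilde b_n+\alpha}n.$$
This is false for large $n$ once $C\sqrt\tau+\alpha<c_1$. Hence $H_{n+1}(V')>0$.

It follows that $\ell(M_nV)$ does not vanish on the connected set $K_n\setminus\{0\}$. It is positive at $e_n$ by (D1) and (D2), since $M_n=M_{\lfloor n\rfloor}+O(n^{-2})$. So $M_nK_n\subset K_{n+1}$. Returning to the original coordinates gives a uniform sequence of cones that captures $u$. ∎

## 6 Several Dominant Eigenvalues

### 6.1 Simple eigenvalues

**Theorem 1.** *In the setting of Section 2.1, assume that:*

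1. *for every $x$, the dominant eigenvalues are simple;*
2. *for large $n$ and all $x$, $A(n)$ has an eigenvalue $\lambda_{1,n}>0$ with $|\lambda_{j,n}|\le\lambda_{1,n}+C/n^2$ for all $j$.*

*Then there is a uniform sequence of cones. It captures every solution for which, at each $x$, $U_n/\|U_n\|$ tends to the positive dominant eigenvector of the limit matrix. The positivity of such a family is decidable.*

When $X$ is a point, this contains Theorem 3 and Proposition 4 of [8], apart from the trivial case $d=1$, $\lambda_1=0$. The proof uses the summability of the errors, as in [1].

*Proof.* We work on a small compact semialgebraic neighbourhood of a point $x_0$. The eigenvalues that are dominant at $x_0$ extend to simple branches, analytic in $1/n$. Among them, $\lambda_{1,n}$ is the branch tending to 1.

Take the real and imaginary parts of their eigenvectors $(1,\lambda,\dots,\lambda^{d-1})$, starting with that of $\lambda_{1,n}$. Complete them by an analytic basis of the complementary invariant subspace in which $A(n)$ has norm at most $1-c$. Truncate the resulting matrix to $T_n=T^{(0)}+T^{(1)}/n$. Then
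$$T_{n+1}^{-1}A(n)T_n=(\lambda_{1,n}\oplus J_n)+O(n^{-2}),\qquad\|J_n\|\le\lambda_{1,n}+O(n^{-2}).$$
Write vectors in this basis as $(V_1,V')$. As long as $V_1>0$ and $\|V'\|/V_1\le1$, one step increases this ratio by at most $C_1/n^2$. So each cone
$$\|V'\|\le(\varepsilon-2C_1/n)V_1$$
is mapped into the next. For small $\varepsilon$ and large $n$, these cones are proper, and their nonzero vectors have positive coordinates in the original basis.

Under the assumption on $U_n$, each $x$ lies in one of the open sets $\{x:U_n\in K_n^\circ\}$. Compactness and the inclusions give one index valid on the whole neighbourhood. Finitely many neighbourhoods cover $X$, and Proposition 1 gives decidability. ∎

### 6.2 Merging eigenvalues

**Theorem 2.** *In the setting of Section 2.1, assume (H1). Assume also that there are $\gamma,c>0$ and $R,N$ such that:*

- **(H2)** *At every $R$-separated pair, one exponent has a real part $\beta(n,x)$ that exceeds the real parts of all the other exponents by at least $\gamma$. Exponents are taken over all clusters, with multiplicity.*
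- **(H3)** *For all $x$ and $N\le n\le m$:*
  - *(a) $u_m\ge cu_n>0$ if $m\le2n$;*
  - *(b) $u_m\ge c(m/n)^{\beta(n,x)-\gamma/2}u_n$ if $(k,x)$ is $R$-separated for all $k\in[n,m]$.*

*Then a uniform sequence of cones captures $u$. In particular, Algorithm 1 decides whether $u_n(x)\ge0$ for all $n\in\mathbb N$ and all $x\in X$.*

Conditions (H1) and (H2) are first-order statements about the recurrence, so they are decidable. Condition (H3) takes the place of the assumption on $U_n/\|U_n\|$ in [8]. The algorithm needs none of the constants.

*Proof.* By Propositions 1 and 3, it suffices to show that $u$ is dominating. By (2), (3) and (H3a), $u_n\asymp r_n$ for large $n$. This gives (D1) and (D2). For (D3), put
$$q(m,n)=\|\Pi_m^\perp\Phi(m,n)\|\,r_n/r_m.$$
Since $\Phi(m,k)$ maps $\hat u_k$ to $\hat u_m$, we have $q(m,n)\le q(m,k)q(k,n)$.

*1. Limits of solutions.* Consider a sequence of $R'$-separated pairs $(n,x)$, with $n$ an integer and $R'\to\infty$. For each pair, take a solution $v$ starting at $n$ with $\|\hat v_n\|\le1$. We pass to subsequences freely. In particular, we may assume that the piece of $X$ and the clusters are fixed, and that the exponents converge.

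For each cluster $J$, put $\zeta_J=\lambda_j/|\lambda_j|$ for some $j\in J$. For $m/n$ bounded, (2) gives $y_j(m+1)=\lambda_jy_j(m)+O(1/n)$. If $\lambda_j$ is not active, then $n(1-|\lambda_j|)\to\infty$. So $y_j(m)\to0$ for $m/n$ in compact subsets of $(1,\infty)$, and the same holds for the component $G$.

If $j\in J$, the sequence $\zeta_J^{n-m}y_j(m)$ has increments $O(1/n)$. By the Arzelà–Ascoli theorem,
$$v_m=\sum_J\zeta_J^{m-n}\varphi_J(m/n)+o(1),\tag{11}$$
locally uniformly for $m/n\in(1,\infty)$. The functions $\varphi_J$ are locally Lipschitz, and $|\varphi_J|\le C$ on $(1,2]$.

*2. Limits of the recurrence.* Fix $J$ and write $\zeta=\zeta_J$ and $\Omega=(\zeta/n)^{|J|}\prod_{j\notin J}(\zeta-\lambda_j)$. For $t>0$, consider
$$\Omega^{-1}P\bigl(tn,\zeta(1+\xi/n)\bigr).$$
For $j\notin J$ we have $n|\zeta-\lambda_j|\to\infty$. By (H1), the normalised factors with $j\notin J$, $j\le g$, tend to 1. So does the product of those with $j>g$, since the corresponding factor of $P$ differs from $\chi_0$ by $o(1)$. The factors with $j\in J$ are $\xi+O(1/t)+o(1)$.

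Up to a factor tending to 1, the expression is a polynomial of bounded degree in $1/t$ and $\xi$. A subsequence therefore converges, with all derivatives, to a polynomial bounded by $(|\xi|+C/t)^{|J|}$ for all $t>0$ and all $\xi$. This bound forces the limit to be homogeneous. So it equals $\sum_kc_kt^{k-|J|}\xi^k$, where the $c_k$ are the limits of the coefficients in Definition 2.

Let $\psi(k)=\psi_0(k/n)$ with $\psi_0\in C_c^\infty(1,\infty)$. Summing the recurrence against $\psi(k)\zeta^{n-k}$ gives
$$\sum_mv_m\zeta^{n-m}P^\psi(m,\zeta)=0.$$
By (4), $\Omega^{-1}P^\psi(tn,\zeta)$ tends to $\sum_k(-\partial_t)^k(c_kt^{k-|J|}\psi_0)$. Divide the sum by $n\Omega$ and insert (11). The clusters $J'\ne J$ contribute nothing in the limit, by summation by parts, because $n|\zeta_{J'}-\zeta|\to\infty$. Hence $\varphi_J$ is a weak solution, and so a classical one, of the Euler equation
$$\sum_kc_kt^k\varphi^{(k)}(t)=0.$$
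Its indicial roots are the limits of the exponents of $J$.

*3. Contraction at separated pairs.* In the variable $\log t$, these equations have bounded constant coefficients. The bound on $(1,2]$ therefore bounds the initial data of each $\varphi_J$. By (H2), there is a simple top exponent $s$, with real part $\beta$, and the other exponents have real part at most $\beta-\gamma$. Let $\zeta$ now correspond to the cluster of $s$. For $t=m/n\ge2$,
$$v_m=f\zeta^{m-n}t^s+O(t^{\beta-3\gamma/4})+o(1),\qquad|f|\le C.\tag{12}$$
The constants do not depend on the chosen sequence of pairs.

Scale $u$ so that $r_n=1$. Then (12) holds for $u$ with some coefficient $f_0$. By (H3b), $u_m\ge ct^{\beta-\gamma/2}+o(1)$ for each fixed $t$. Taking $t$ to be a large constant gives $|f_0|\ge c$.

The real solution $v-\operatorname{Re}(f/f_0)u$ is thus $O(t^{\beta-3\gamma/4})+o(1)$. Apply (3) to it at the index $Tn$, for an integer $T\ge4$. Since $r_{Tn}\ge cT^{\beta-\gamma/2}+o(1)$, we obtain
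$$\limsup q(Tn,n)\le CT^{-\gamma/4}.$$
Fix $T$ so that the right-hand side is less than $1/2$. As the sequence was arbitrary, there is $R'$ such that $q(Tn,n)\le1/2$ at every $R'$-separated pair.

*4. Crossing the transitions.* For $n\ge R'$, the number of indices among $n,Tn,T^2n,\dots$ that are not $R'$-separated is bounded independently of $x$. By (D2), $q(k',k)\le C$ whenever $k\le k'\le Tk$. Submultiplicativity gives $q(m,n)\le C(n/m)^\sigma$ with $\sigma=\log2/\log T$. This is (D3). ∎

### 6.3 Generic and robust instances

The next statement is the counterpart, for families, of the exceptional hyperplane in [9].

**Corollary 1.** *Assume (H1) and (H2), and that some solution $w$ satisfies (H3). For any solution $u$, the number*
$$\Theta(u)=\liminf_{n\to\infty}\min_{x\in X}\frac{u_n(x)}{w_n(x)}$$
*is finite, and Algorithm 1 terminates on $u$ whenever $\Theta(u)\ne0$. The set $\{\Theta=0\}$ is the boundary of the convex cone $\{\Theta\ge0\}$, and it meets each line $u+\mathbb Rw$ in exactly one point.*

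*Proof.* By (7) and (D1) for $w$, we have $|u_n|\le Cw_n$ for large $n$, with $C$ proportional to $\max_x\|U_0\|$. If $\Theta(u)<0$, then $u$ has a negative term. If $\Theta(u)>0$, then $u_n\asymp w_n$, so $u$ satisfies (H3). Finally, $\Theta$ is continuous, concave and positively homogeneous, and $\Theta(u+tw)=\Theta(u)+t$. ∎

Conditions (H2) and (H3) can also be replaced by robustness, in the spirit of [14]. The proof uses the classical contraction argument for positive operators [2].

**Proposition 4.** *Assume (H1). Suppose that there are $\delta>0$ and a large $N$ such that, for every $x$, every sequence with*
$$V_N=\hat u_N,\qquad\|V_{n+1}-M_nV_n\|\le\delta\|V_n\|/n\qquad(n\ge N)$$
*satisfies $\ell(V_n)>\delta\|V_n\|$ for all $n\ge N$. Then $u$ is dominating, so Algorithm 1 terminates.*

*Proof.* Condition (D1) is immediate. Let $\mathcal K_n$ be the convex cone generated by all these vectors $V_n$, and let $\preceq$ be the order it defines. Since $\ell\ge\delta\|\cdot\|$ on $\mathcal K_n$, the relation $-V\preceq Z\preceq V$ implies $\|Z\|\le C\|V\|$. A perturbed step from any vector of $\mathcal K_n$ lands in $\mathcal K_{n+1}$: distribute the error among the generators in proportion to their norms.

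Since $\|\Lambda^k\|=1$, there is $a>1$ such that $\|\Phi(m,n)\|\ge1/2$ for $m\le a^3n$. Put $n'=\lceil an\rceil$. Let $V,Z$ be exact solutions of (2), with $V_n\in\mathcal K_n$ and $\|Z_n\|\le1$. We have $\|V_{n'}\|\le C\|V_k\|$ on $[n,n']$. So, for a small constant $\varepsilon$, the sequence
$$V_k-\varepsilon\|V_{n'}\|\frac{k-n}{n'-n}Z_k$$
makes only permitted steps on this interval. Hence
$$\varepsilon\|V_{n'}\|Z_{n'}\preceq V_{n'}.\tag{13}$$
With $V=\hat u$ and $\pm Z$, this gives $r_m\ge cr_{n'}$ for $n'\le m\le a^3n$. Condition (D2) follows by iteration.

Now let $\|Z_n\|\le r_n$. By (13), $-C\hat u\preceq Z\preceq C\hat u$ at time $n'$. Suppose that $f\hat u\preceq Z\preceq f'\hat u$ at some time $k$. At time $k'$, one of $Z-f\hat u$ and $f'\hat u-Z$ has norm at least $(f'-f)r_{k'}/2$. By (13) and (D2), that vector is $\succeq c(f'-f)\hat u_{k'}$. So $f'-f$ can be reduced by a factor $1-c$ between $k$ and $k'$. Since $\|\Pi_k^\perp Z_k\|\le C(f'-f)r_k$, this proves (D3). ∎

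## 7 Examples

**Turán's inequality.** Let $t=1-x^2\in[0,1]$, and put $w_0=0$ and
$$w_n=n(n+1)(P_n^2-P_{n-1}P_{n+1})/t.$$
These are polynomials in $t$. The three-term recurrence of the Legendre polynomials gives
$$(2n+3)P_{n+1}^2=(n+2)w_{n+2}-(2n+3)w_{n+1}+(n+1)w_n,\tag{14}$$
$$(n+1)(P_{n+1}^2-P_n^2)=t\bigl((2n+3)w_n-(2n+1)w_{n+1}\bigr).$$
Eliminating the squares yields a recurrence of order 3. With $h=1/(2n+4)$, its characteristic polynomial is proportional to $F=\chi+hF_1+h^2F_2+h^3F_3$, where
$$\chi=(z-1)\bigl((z-1)^2+4tz\bigr),\qquad F_1=(z+1)\bigl((z-1)^2-4tz\bigr),$$
$$F_2=-(z-1)(2z^2+4tz+2),\qquad F_3=4tz(z+1).$$
The roots of $\chi$ are $1,\lambda,\bar\lambda$, with $|\lambda|=1$ and $|\lambda-1|=2\sqrt t$. We have
$$\frac{F_1}\chi=1-\frac2{z-1}+\frac{2\lambda}{z-\lambda}+\frac{2\bar\lambda}{z-\bar\lambda}.$$
So $F/\chi=1+O(h/\delta)$ for $|z|\le2$ at distance $\delta\ge h$ from the roots. Rouché's theorem gives (H1).

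Substituting $z=\zeta(1+\xi/n)$ gives the following limits as $R\to\infty$.

| Cluster | Polynomial in $\xi$ | Exponents |
|---|---|---|
| $\{1\}$ | $\xi-1$ | $1$ |
| $\{\lambda\}$ or $\{\bar\lambda\}$ | $\xi+1$ | $-1$ |
| $\{\lambda,\bar\lambda\}$, near $t=1$ | $\xi^2+2\xi$ | $0,-1$ |
| $\{1,\lambda,\bar\lambda\}$, near $t=0$ | $\xi^3+\xi^2-\xi$ | $2,0,0$ |

Thus (H2) holds with $\gamma=1/2$. The value of $\beta$ is close to 2 when $n\sqrt t$ is small, and close to 1 when it is large.

Summing (14) and using the classical estimate of the Christoffel function [15, §6.3], we get
$$n(w_n-w_{n-1})=\sum_{k<n}(2k+1)P_k^2\asymp\frac{n^2}{1+n\sqrt t}.$$
Hence $w_n\asymp n^2/(1+n\sqrt t)$, which gives (H3).

By Theorem 2, one sequence of cones with one starting index serves for all $x\in[-1,1]$. The divergence observed in [8, Remark 3] can therefore be avoided. The inequality itself is classical, but Corollary 1 also applies to this recurrence. It decides positivity on the whole interval for all continuous semialgebraic initial values with $\Theta(u)\neq0$.

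**A pointwise assumption is not enough.** On $X=[0,1/2]$, the family $u_n={}_2F_1(-n,\frac72;2;x)$ satisfies
$$(n+2)u_{n+1}=\bigl(2n+2-(n+\tfrac72)x\bigr)u_n-n(1-x)u_{n-1}.$$
Its eigenvalues are $1$ and $1-x$. The same computation gives (H1) and (H2). The exponents are $0,-1$ when $nx$ is small, and there is the single exponent $-7/2$ when $nx$ is large.

Condition (H3) holds at each fixed $x$. Indeed, $u_n(0)=1$, and for $x>0$ we have $u_n(x)\sim(nx)^{-7/2}/\Gamma(-\frac32)$ with $\Gamma(-\frac32)>0$. However,
$$u_n(2/n)\longrightarrow e^{-2}\,{}_1F_1(-\tfrac32;2;2)<0.$$
No uniform sequence of cones captures this family. So the uniformity in (H3) cannot be dropped when eigenvalues merge, although a pointwise assumption suffices in Theorem 1.

## 8 Conclusion

Under (H1)–(H3), the cone method extends to compact semialgebraic families of recurrences of Poincaré type, in any order and with any number of parameters, even where dominant eigenvalues merge. A single quadratic form, rational in $n$ and semialgebraic in $x$, carries the induction for the whole family.

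Three limitations remain. We give no procedure to decide (H3). Algorithm 1 is an exhaustive search, for which we give no complexity bound. Finally, (H1) excludes turning points of Airy type, where dominant eigenvalues converge only at the rate $n^{-1/2}$.
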